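# THE PRICE OF UNKNOWN NODE AGES IN COMPARATIVE DATA AND NESTED DESIGNS

Claude

*Autonomous unpublished manuscript*

The effective sample size of a tree measures how precisely the ancestral state of a Brownian trait can be estimated when all branch lengths are known. This paper determines how much of that precision survives when the $n$ tips are contemporaneous and only the topology and the temporal order of the nodes are known. Equivalently, the goal is to estimate the grand mean of an unbalanced Gaussian nested design with unknown variance components. I exhibit a one-way design on which, for large $n$, every estimator has mean squared error at least $0.42\log n$ times the variance of the best linear unbiased estimator, at some parameter value. No tree is worse by more than a constant: a factor $C\log n$ is attainable on every ranked tree, although there may be as many variance components as observations. By comparison, in the worst case the best fixed weights lose a factor of order $\sqrt n$, and weights fitted by restricted maximum likelihood lose a factor of order at least $n$. If the order of just two nodes is unknown, a loss of order $\sqrt n$ can be unavoidable.

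## 1. Introduction

Related species carry overlapping information about their common ancestor. Ané (2008) quantified this overlap under Brownian motion (BM). On a tree of height $T$ with covariance matrix $\mathbf V$, the best linear unbiased estimator (BLUE) of the root state is as precise as the mean of $n_e=T\,\mathbf 1^t\mathbf V^{-1}\mathbf 1$ independent observations. She also noted that nested random effects models are BM models on trees, and that her convergence theorem covers the Ornstein–Uhlenbeck (OU) model with known selection strength.

Computing the BLUE requires $\mathbf V$ up to scale. In applications, node ages are uncertain, evolutionary rates change through time, and selection strengths and variance components must be estimated. The question studied here is how far the effective sample size remains attainable in these situations.

*Ranked trees.* A ranked tree is a sequence of partitions $\Pi_1,\dots,\Pi_n$ of the tips $\{1,\dots,n\}$, where $\Pi_1$ has a single group and $\Pi_{l+1}$ is obtained by splitting one group of $\Pi_l$ in two. The groups at *level* $l$ correspond to the lineages present during the $l$th interval between speciation events. Writing $g_l(i)$ for the group of $\Pi_l$ that contains tip $i$, the model is

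$$Y_i=\mu+\sum_{l=1}^n\xi_{l,g_l(i)},\qquad \xi_{l,g}\sim\mathcal N(0,t_l)\ \text{ independent}.\tag{1}$$

The partitions are known. The mean $\mu$ and the nonzero vector $t\in[0,\infty)^n$ are not. Polytomies and simultaneous nodes correspond to zeros in $t$, so every Gaussian nested random effects design is included.

Put $H_l=t_1+\dots+t_l$ and $T=H_n$. The covariance of two tips is $H_l$, where $l$ is the last level at which they share a group. Hence (1) contains every Gaussian model on an ultrametric tree with a common mean and a covariance that is a nonnegative, nondecreasing function of shared time. Examples are BM with a time-varying rate, the OU model with a single optimum [Hansen (1997)], and either of these with i.i.d. Gaussian measurement error.

*The price of an estimator.* For a vector $w$ indexed by tips, let

$$w(g)=\sum_{i\in g}w_i,\qquad q_l(w)=\sum_{g\in\Pi_l}w(g)^2 .$$

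Then $\operatorname{var}(w\cdot\mathbf Y)=\sum_lt_lq_l(w)$, and $q_l(w)$ is nonincreasing in $l$ when $w\ge0$. The variance of the BLUE is

$$v=v(t)=\min\Big\{\sum_lt_lq_l(w):\sum_iw_i=1\Big\}=T/n_e .$$

Define the *price* of an estimator $\hat\mu$ as

$$\sup_{\mu,t}\ \mathbb E(\hat\mu-\mu)^2/v(t).$$

An estimator with price $P$ always delivers the precision of at least $n_e/P$ independent observations. Theorems 1 and 5 show that the smallest achievable price, on the worst ranked tree, has exact order $\log n$.

*Earlier work.* With known branch lengths and bounded height, the trees that allow consistent reconstruction of the root have been characterized [Fan and Roch (2018), Ho and Dinh (2022), Vu et al. (2023)]. Ho and Susko (2022) showed that estimating edge lengths can change the picture for discrete traits. For the OU model, Ané, Ho and Roch (2017) obtained rates for the BLUE from an electrical representation of its variance, and showed that the rates persist if the selection strength is estimated well enough. In the one-way random model, the choice among fixed weights is a classical topic [Birkes, Seely and Azzam (1981), Searle and Pukelsheim (1986)]. I know of no earlier logarithmic guarantee that holds uniformly over nested designs and their variance components.

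Logarithmic losses are familiar in adaptive estimation [Lepski (1990), Brown and Low (1996)]. They are tied to the problem of combining an unbiased estimator with a more precise but possibly biased one [Bickel (1984), Armstrong, Kline and Sun (2023)]. The lower bound below applies that mechanism to a random group effect. The main work is to prove that the loss does not compound over the levels of a deep tree.

*Organization.* Section 2 gives an example and summarizes the results. Lower bounds are proved in Section 3. Section 4 proves the matching upper bound, using an auxiliary estimator built in Section 5. Section 6 discusses applications. Throughout, $L=\log n$, the letters $c$ and $C$ denote positive absolute constants, and "large $n$" refers to an absolute threshold.

## 2. Illustration of the main results

Let $\mathcal D(n,N)$ be the one-way design with $N$ groups of size one and one group of size $n-N$. As a phylogeny, it has $N$ old isolated lineages and one radiation. In (1), the variance among groups is $t_{N+1}=s$, the variance within groups is $t_n$, and all other components vanish.

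Take $n=1000$, $N=20$ and $t_n=1$. If $s=0$, then $n_e=1000$ and the BLUE gives the radiation 98% of the weight. If $s=0.25$, then $n_e\approx25$ and the radiation receives 20%. The two cases are hard to tell apart. The 980 tips in the radiation share a single realization of the group effect, and the difference between their mean and that of the other tips has standard deviation 0.23 in one case and 0.56 in the other.

To be precise when $s=0$, an estimator must trust the radiation even when this difference is several standard deviations from zero. It is then misled when $s$ is small but positive. The table lists the resulting worst-case prices over trees with $n$ contemporaneous tips.

| What is known | Estimator | Worst-case price |
|---|---|---|
| Branch lengths, up to scale | BLUE | $1$ |
| Ranked tree | Best possible | order $\log n$ |
| Ranked tree | Best fixed weights | order $\sqrt n$ |
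| One-way design | REML weights | at least $cn$ |
| Topology only | Best possible | at least $c\sqrt n$ |

## 3. Lower bounds

### 3.1. *Arbitrary estimators*

**THEOREM 1.** *Consider $\mathcal D(n,N)$ with $N=\lceil L^3\rceil$ and $t_n=1$. For large $n$, every estimator satisfies*

$$\mathbb E(\hat\mu-\mu)^2\ge0.42\,v\log n$$

*for some $\mu\in\mathbb R$ and some $s\in\{0,L/N\}$.*

Thus one variance component, known to take one of two values, already forces the loss.

**PROOF.** Suppose that for infinitely many $n$ some estimator has risk at most $0.42\,vL$ at all these parameter values. Limits are taken along such $n$. Let $s=L/N$, fix $0<|z|<\sqrt2$ and $0<\epsilon<1$, and put $a=z\sqrt s$. Consider the event $E=\{|\hat\mu-a|>\epsilon|a|\}$.

When the observations are i.i.d. $\mathcal N(a,1)$ we have $v=1/n$. By Markov's inequality, $E$ then has probability at most

$$\pi_n=\frac{N}{n\epsilon^2z^2}=n^{-1+o(1)}.$$

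Change the mean of the $N$ isolated tips from $a$ to $0$. This is a Gaussian shift of norm $|z|\sqrt L$. By the Neyman–Pearson lemma, the probability of $E$ becomes at most $\Phi(\Phi^{-1}(\pi_n)+|z|\sqrt L)$, where $\Phi$ is the standard normal distribution function. This bound tends to zero because $\Phi^{-1}(\pi_n)\sim-\sqrt{2L}$.

Next change the variance of those tips from $1$ to $1+s$. The law moves by $O(s\sqrt N)=o(1)$ in total variation. We have now reached the law of $\mathbf Y$ under $\mu=0$ and $t_{N+1}=s$, conditional on the large group having effect $a$. So $E$ has vanishing probability under this conditional law.

The effect of the large group is $Z\sqrt s$ with $Z$ standard normal. Applying Fatou's lemma and letting $\epsilon\to0$ gives

$$\liminf\ \mathbb E\hat\mu^2/s\ \ge\ \mathbb E\big(Z^2\mathbf 1_{Z^2<2}\big)=0.427\ldots$$

The mean of the isolated tips shows that $v\le(1+s)/N$, so $s/v\ge L/(1+s)$. This contradicts the assumed risk bound. □

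**COROLLARY 2.** *For large $n$, the same lower bound holds on some fully known ultrametric tree for the stationary OU model with covariance $\gamma e^{-\alpha d_{ij}}$, at some value of the unknown $(\mu,\alpha,\gamma)$. Here $d_{ij}$ is the tree distance between tips.*

**PROOF.** Give $\mathcal D(n,N)$ height 2 and a radiation of age 1. With $s=e^{-2\alpha}$ and $\gamma=1/(1-s)$, the model has $t_n=1$, $t_{N+1}=s$ and $t_1=s^2/(1-s)$. A risk bound valid for all $\alpha$ passes to the i.i.d. limit $\alpha\to\infty$ by Fatou's lemma.

For $s=L/N$, condition also on the common effect at level 1. The preceding argument is uniform under a common translation, and this effect is $o_P(\sqrt s)$. Since $v\le(1+s)/N+t_1=(1+o(1))/N$, the same contradiction follows. □

### 3.2. *Standard estimators*

**PROPOSITION 3.** *(a) Every ranked tree admits a weighted mean with fixed weights and price at most $\sqrt n$. On $\mathcal D(n,\lfloor\sqrt n\rfloor)$, every such mean has price at least $\sqrt n/4$.*

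*(b) On $\mathcal D(n,1)$, the BLUE evaluated at the restricted maximum likelihood (REML) estimates of the two variance components has price at least $cn$ for large $n$.*

**PROOF.** (a) Let $m=\lceil\sqrt n\rceil$ and average one tip from each group of $\Pi_m$. These weights have $q_l\le1$ for $l<m$ and $q_l=1/m$ for $l\ge m$. Any weights summing to one have $q_l\ge1/l$. The price is therefore at most $\max(m-1,n/m)\le\sqrt n$.

For the lower bound let $N=\lfloor\sqrt n\rfloor$. If the large group has weight at least $1/2$, taking $t_n=0$ gives a variance ratio of at least $(N+1)/4$. Otherwise, taking $s=0$ gives a ratio of at least $n/(4N)$.

(b) Let $Y_1$ be the isolated tip, and let $\bar Y$ and $S^2$ be the mean and sample variance of the others. The restricted likelihood factors into that of $S^2$ and that of $Y_1-\bar Y$, whose variance is $2s+t_nn/(n-1)$. It is maximized at

$$\hat t_n=S^2,\qquad 2\hat s=(Y_1-\bar Y)^2-S^2n/(n-1),$$

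provided the last quantity is positive.

Take $\mu=0$, $s=0$ and $t_n=1$, so that $v=1/n$. With probability bounded away from zero, $|Y_1|\ge3$, $|\bar Y|\le1/4$ and $S^2n/(n-1)\le2$. On this event $\hat s\ge2$, the fitted weight of $Y_1$ is at least $1/3$, and the estimate has absolute value at least $3/4$. □

### 3.3. *Unknown order of nodes*

**PROPOSITION 4.** *Consider BM with unit rate on an ultrametric tree of height 1, whose root subtends two stars of $n/2$ tips each. If the two stem lengths are unknown, every estimator has price at least $c\sqrt n$ for large even $n$.*

**PROOF.** Compare the stem lengths $(0,s)$ and $(s,0)$, where $s=\epsilon/\sqrt n$. Both give $v\le2/n$. Draw $\mu$ from $\mathcal N(0,1)$ and let $X_1,X_2$ be the states at the centers of the stars. Under hypothesis $j$ we have $\mu=X_j$.

The difference $X_2-X_1$ is $\mathcal N(0,s)$ under both hypotheses. Given this difference, $X_1$ has unit variance and mean $0$ or $-(X_2-X_1)$. Given $(X_1,X_2)$, the tips are independent with variances $1$ or $1-s$. The two laws of $(X_1,X_2,\mathbf Y)$ thus differ by $O(\sqrt s+s\sqrt n)$ in total variation, which is at most $1/4$ for a small fixed $\epsilon$.

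The event $|X_2-X_1|\ge\sqrt s/2$ has probability above $0.6$. On it, $\hat\mu$ is at least $\sqrt s/4$ away from $X_1$ or from $X_2$. Hence the two probabilities of an error of at least $\sqrt s/4$ sum to at least $0.35$, and one of the two Bayes risks is at least $cs$. □

## 4. Optimality of the logarithmic bound

**THEOREM 5.** *There is an absolute constant $C$ such that every ranked tree with $n\ge2$ tips admits an estimator satisfying, in model (1),*

$$\mathbb E(\hat\mu-\mu)^2\le C\,v(t)\log n\qquad\text{for all }\mu\text{ and }t.$$

No assumption is made on balance, depth or the relative sizes of the variance components, which need not be estimable. The estimator divides the tree into about $\log n$ blocks and lets them vote, as in the median of means [Nemirovsky and Yudin (1983)]. The unknown scale $v$ is handled by the method of Lepski (1990).

### 4.1. *Optimal weights*

For a nonempty set $S$ of tips, let $v_S$ be the variance of the BLUE based on $S$.

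**LEMMA 6.** *We have $T/n\le v_S\le T$. The variance $v_S$ is attained by nonnegative weights $w$ that satisfy $H_lw(g)\le v_S$ for all $l$ and all $g\in\Pi_l$.*

**PROOF.** The bounds follow from $q_l\ge1/n$ and from using a single tip. Given signed weights $w$, define $w'\ge0$ from the root down, dividing the mass of each group among its subgroups in proportion to their values of $|w(\cdot)|$. By induction $w'(g)\le|w(g)|$ for every group, so $w'$ is at least as good as $w$.

At a nonnegative minimizer, the first-order condition gives $\sum_jt_jw(g_j(i))=v_S$ whenever $w_i>0$. The left side is at least $H_lw(g_l(i))$. □

### 4.2. *Hints and votes*

Let $k_1=\lceil12\log_2L\rceil$. A *hint* is a list $\eta=(J,a_0,\dots,a_k)$, where $J$ is an integer with $0\le J\le\log_2n$, $k=\min(J,2k_1)$, and $a_0\le\dots\le a_k$ are levels. Its *anchor* is $(J,a_{\lfloor k/2\rfloor},a_k)$.

Call $t$ *normalized* if its first nonzero entry is at least 1. For normalized $t$ with $T\le n$, the *correct* hint is given by

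$$J=\lfloor\log_2T\rfloor,\qquad a_j=\min\{l:H_l\ge2^j\}.\tag{2}$$

A *grid* is a set $G$ of levels containing 1. Write $\lfloor l\rfloor_G$ for its largest element not exceeding $l$.

**PROPOSITION 7.** *There is an absolute constant $C_0\ge1$ such that, for large $n$, each nonempty set $S$ of tips and each hint $\eta$ can be assigned an estimator $\hat\mu_S(\eta)$ with the properties below. The estimator is a function of $\mathbf Y_S$ and an independent random seed.*

*(i) For a fixed seed, replacing $\mathbf Y_S$ by $b\mathbf 1\pm\mathbf Y_S$ replaces $\hat\mu_S(\eta)$ by $b\pm\hat\mu_S(\eta)$.*

*(ii) For each anchor there is a grid $G$ of size at most $\exp(C\log^2L)$ such that $\hat\mu_S(\eta)$ depends on $\eta$ only through its anchor and the levels $\lfloor a_j\rfloor_G$, $j<k$. The grid may depend on $\mathbf Y_S$ and the seed, but it is invariant under the transformations in (i).*

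*(iii) If $t$ is normalized, $v_S\le1$ and $\eta$ is correct, then $\mathbb P(|\hat\mu_S(\eta)-\mu|\le C_0)\ge0.9$.*

The proof is in Section 5. Property (ii) will make the number of essentially different hints polynomial in $n$, so that all of them can be tried.

Set $K=\lceil1000L\rceil$ and $D=100K$. For $u>0$ and a level $\lambda$, define the following *trial*.

1. For each $g\in\Pi_\lambda$, add one independent $\mathcal N(0,Du)$ variable to all observations in $g$.
2. Assign the groups of $\Pi_\lambda$ independently and uniformly to $K$ blocks.
3. For each hint and each nonempty block, apply Proposition 7 to the perturbed data in units of $\sqrt{Du}$. Each block has its own seed. The result, in the original units, is the *vote* of the block for that hint.
4. *Accept* a real number if, for some hint, at least $3K/4$ votes lie within $C_0\sqrt{Du}$ of it.

For $g\in\Pi_\lambda$, let $R_g$ be the variance of the BLUE on $g$ when $t_1,\dots,t_{\lambda-1}$ are set to zero. Put

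$$f_{\lambda,g}=\frac{Du}{R_g+Du}\in(0,1],\qquad F(\lambda)=\sum_{g\in\Pi_\lambda}f_{\lambda,g}.$$

The trial *fails* if it accepts a number farther than $C_0\sqrt{Du}$ from $\mu$, or if $F(\lambda)\ge D$ and it accepts nothing.

**LEMMA 8.** *Let $B_g$ be the sum of the increments inherited by $g\in\Pi_\lambda$ from the levels before $\lambda$, and let $\chi_\lambda=\sum_gB_g^2/(R_g+Du)$. For large $n$,*

$$\mathbb P\big(\text{the trial fails}\mid(B_g)\big)\le\exp(\chi_\lambda/2-K/120).$$

**PROOF.** First suppose that all $B_g$ are zero. Given the assignment, the centered data of the blocks are independent and symmetric. Multiply them by independent random signs, which preserves their law, and condition on everything except the signs.

By (ii) the grids do not depend on the signs. There are at most $n^3$ anchors, and rounding a level to the union of the grids determines its rounding to each of them. The hints therefore fall into at most

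$$n^3\big(K\exp(C\log^2L)\big)^{2k_1}\le n^4$$

fixed classes, with identical votes within a class. By (i) and Hoeffding's inequality, a given class puts $3K/4$ votes strictly on one side of $\mu$ with probability at most $2e^{-K/8}$. A distant number is thus accepted with probability at most $2n^4e^{-K/8}$.

Now assume $F(\lambda)\ge D$. Call a block good if its groups have $\sum f_{\lambda,g}\ge1$. Fix $m=\lceil K/20\rceil$ blocks and let $X$ be their total $f$-mass. Since $f_{\lambda,g}\le1$,

$$\mathbb P(X<m)\le e^m\,\mathbb Ee^{-X}\le\exp\{m-(1-e^{-1})mD/K\}\le e^{-3K}.$$

A union bound over at most $2^K$ sets shows that at least $0.95K$ blocks are good, except with probability $e^{-2K}$.

The rescaled variance components are normalized and are common to all blocks, and a good block has $v_S\le1$. By (iii) and Hoeffding's inequality, the correct hint then causes $\mu$ to be accepted, except with probability $e^{-K/50}$. Altogether the failure probability is at most $e^{-K/60}$.

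For general $(B_g)$, write the perturbed data in $g$ as their BLUE times $\mathbf 1$, plus an independent residual. The BLUE has law $\mathcal N(\mu+B_g,R_g+Du)$, and the law of the residual does not involve $B_g$. The likelihood ratio with respect to the case $B=0$ therefore has second moment $e^{\chi_\lambda}$. The Cauchy–Schwarz inequality completes the proof. □

### 4.3. *Choice of the level and the scale*

**PROOF OF THEOREM 5.** A single tip has price at most $n$, so we may assume that $n$ is large.

For each $u\in\{2^j:j\in\mathbb Z\}$, run the trials $\lambda=1,\dots,n$. Take the smallest accepted number from the first trial that accepts any, or $Y_1$ if none does. Project it on $[\min Y_i,\max Y_i]$, and let $I(u)$ be the closed interval of radius $C_0\sqrt{Du}$ around the result. I claim that for $u\ge2v$,

$$\mathbb P(\mu\notin I(u))\le C(v/u)^2+\min\{n^{-3},\,3n^3(v/u)^2\}.\tag{3}$$

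*A level with enough information.* Let $\lambda^*$ be the first level with $H_\lambda\ge2Dv$, or $n$ if there is none. Groups at level $\lambda$ are independent once earlier increments are removed, so

$$\frac{Du}{F(\lambda)}=\min_w\Big\{\sum_{l\ge\lambda}t_lq_l(w)+Du\,q_\lambda(w)\Big\}.\tag{4}$$

At $\lambda^*$ the right side is at most $v+u/2\le u$. If $T\ge2Dv$, this follows from the weights of Lemma 6, which have $q_{\lambda^*}\le1/(2D)$. Otherwise it follows from uniform weights, using $t_n\le nv$ and $n\ge2D$.

Hence there is a first level $\ell\le\lambda^*$ with $F(\ell)\ge D$. It satisfies $\ell\ge2$ and $H_{\ell-1}<2Dv\le Du$. Between levels $\ell-1$ and $\ell$, the value $R_g$ of an unsplit group decreases by $t_{\ell-1}\le Du$, so its $f$-value at most doubles. The two new groups contribute at most 2. Consequently $F(\ell)\le3D$.

*Inherited increments.* For $\lambda\le\ell$ and $g\in\Pi_\lambda$, formula (4) restricted to $g$, together with the monotonicity of $q_l$, gives

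$$f_{\lambda,g}\le\sum_{h\in\Pi_\ell,\ h\subset g}f_{\ell,h}.$$

Let $B_h^*$ be the largest absolute partial sum of the increments inherited by $h$ before level $\ell$. Then

$$\max_{\lambda\le\ell}\chi_\lambda\le\chi^*:=\frac1{Du}\sum_{h\in\Pi_\ell}f_{\ell,h}(B_h^*)^2 .$$

Doob's inequality gives $\mathbb E(B_h^*)^4\le C(Dv)^2$. By Minkowski's inequality and $F(\ell)\le3D$, we get $\mathbb E(\chi^*)^2\le C(Dv/u)^2$. Therefore $\mathbb P(\chi^*>K/120)\le C(v/u)^2$.

By Lemma 8, the probability that trial $\lambda$ fails while $\chi_\lambda\le K/120$ is at most $e^{-K/240}\le n^{-4}$. Outside an event of probability $C(v/u)^2+n^{-3}$, no trial up to $\ell$ fails, and the selected number is within $C_0\sqrt{Du}$ of $\mu$.

The BLUE lies in the range of the data. It is within the same distance of $\mu$, except with probability $3(v/u)^2$. When both are, so is the projected number. Finally, $\mu\notin I(u)$ always implies $\max_i|Y_i-\mu|>\sqrt u$, an event of probability at most $3nT^2/u^2\le3n^3(v/u)^2$. This proves (3).

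*Combining the scales.* The sets $\bigcap_{u'\ge u}I(u')$ are nested compact intervals, nonempty for large $u$. Let $\hat\mu$ be the midpoint of the intersection of those that are nonempty. Let $u_0\ge2v$ be the smallest power of two such that $\mu\in I(u)$ for all $u\ge u_0$. Summing (3) over powers of two, and splitting the sum at $u=n^3v$, gives

$$\mathbb Eu_0\le4v+\sum_{u\ge2v}2u\,\mathbb P(\mu\notin I(u))\le Cv.$$

Both $\mu$ and $\hat\mu$ belong to $I(u_0)$. Hence $\mathbb E(\hat\mu-\mu)^2\le4C_0^2D\,\mathbb Eu_0\le CvL$. By Jensen's inequality, averaging over the auxiliary randomness gives a nonrandomized estimator with the same bound. □

## 5. Estimation from a hint

A correct hint describes the accumulation of variance up to a power of $\log n$. The remainder has to be learned from the data. This is done by pairwise tests in the spirit of Birgé (2006), followed by the exponential selection rule of McSherry and Talwar (2007). The stability of that rule allows the data to be used again, an idea developed by Dwork et al. (2015).

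The grid comes from the following deterministic lemma, proved in the Appendix. It allows consecutive partitions to coincide, as happens when a ranked tree is restricted to a subset of its tips.

**LEMMA 9.** *Let $\rho=2^k$ with $k\ge0$ an integer, and give each tip $x$ of a ranked tree a mass $\nu_x\in(0,1/\rho]$. There is a grid $G$ of size at most $\exp\{C(k+1)^2\}$ with the following property. For every $b\ge1$ and every probability vector $\theta\le b\nu$, some probability vector $\theta'\le(b+1)\nu$ satisfies*

$$q_{\lfloor l\rfloor_G}(\theta')\le6q_l(\theta)+(6+b^2)/\rho\qquad\text{for all }l.$$

The size of the grid does not depend on the size of the tree.

### 5.1. *Construction*

Restrict all partitions to $S$, fix a hint, and set $\rho=2^k$. Call the groups at level $a_k$ *clades*. A *schedule* is a nondecreasing list of levels $p=(p_k,\dots,p_J)$ with $p_k=a_k$. There are at most $e^{2L^2}$ schedules. Define

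$$\mathcal E_p(w)=\sum_{j=k}^J2^jq_{p_j}(w).$$

For each clade $x$, fix a minimizer $w_x^p$ of $\mathcal E_p$ among probability vectors on $x$. Let $r_x^p\ge\rho$ be the minimum and let $Z_x^p=w_x^p\cdot\mathbf Y$.

*Selecting a schedule.* If $k=J$ there is only one schedule. Otherwise $k=2k_1$ and $\rho\ge L^{24}$. In that case call the groups at level $a_{k_1}$ *families*, and put $A=400$ and $M=\lceil L^{10}\rceil$.

An ordered pair $(p,p')$ is *separated* if at least $2M$ families contain a clade $x$ with

$$\mathcal E_{p'}(w_x^p)>A^2r_x^p .$$

For each separated pair, fix $2M$ such clades in distinct families. Match them into $M$ pairs $(x,x')$, labeled so that $r_x^p\ge r_{x'}^p$, and compute

$$U(p,p')=\frac1M\sum_{(x,x')}\exp\Big\{-\frac{(Z_x^p-Z_{x'}^p)^2}{2Ar_x^p}\Big\}.$$

The *score* of $p$ is the largest of $0$, the values $1-U(p,p')$ over separated $(p,p')$, and the values $U(p',p)$ over separated $(p',p)$. Use the seed to draw a schedule with probability proportional to $\exp(-L^3\cdot\text{score})$. Write $r_x$ and $Z_x$ for the quantities attached to the selected schedule.

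*Combining the clades.* Apply Lemma 9 to the tree whose tips are the clades, with $\nu_x=1/r_x$, to obtain $G$. Let $\hat\theta$ minimize

$$\hat Q(\theta)=\sum_{j<k}2^jq_{\lfloor a_j\rfloor_G}(\theta)+\sum_xr_x\theta_x^2$$

over probability vectors on the clades. If $k=J$, set $\hat\mu_S(\eta)=\sum_x\hat\theta_xZ_x$. Otherwise let $\hat\mu_S(\eta)$ be the unique zero of the decreasing function

$$\Psi(z)=\sum_x\hat\theta_x\sqrt{r_x}\,\tanh\big((Z_x-z)/\sqrt{r_x}\big).$$

The bounded summands protect against the few clades on which the selected schedule is inaccurate.

### 5.2. *Analysis*

**PROOF OF PROPOSITION 7.** The scores depend on the hint only through its anchor, and are invariant under translation and reflection of the data. Properties (i) and (ii) follow.

Assume the hypotheses of (iii). Define $a_j$ by (2) for all $j\le J$, and let $p^*=(a_k,\dots,a_J)$. With $a(s)=\min\{l:H_l\ge s\}$ we have

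$$\operatorname{var}(w\cdot\mathbf Y)=\int_0^Tq_{a(s)}(w)\,ds.\tag{5}$$

For $w\ge0$ the integrand is nonincreasing, and $a(s)=a_0$ on $(0,1]$ because $t$ is normalized. Splitting the integral at powers of two gives

$$\frac12\sum_{j=0}^J2^jq_{a_j}(w)\le\operatorname{var}(w\cdot\mathbf Y)\le2\sum_{j=0}^J2^jq_{a_j}(w).\tag{6}$$

A probability vector on a single clade has $q_{a_j}=1$ for $j\le k$. For such a vector,

$$\tfrac12\mathcal E_{p^*}(w)\le\operatorname{var}(w\cdot\mathbf Y)\le4\mathcal E_{p^*}(w).\tag{7}$$

*Step 1: the schedule is nearly independent of the data.* Suppose $k<J$. Let $U^\circ$ denote $U$ computed after deleting all increments before level $a_{k_1}$.

The deleted sum at any tip has variance less than $\sqrt\rho$. With probability $1-o(1)$, all these sums are at most $\sqrt{6L}\,\rho^{1/4}$ in absolute value. Each summand of $U$ is a $\rho^{-1/2}$-Lipschitz function of $Z_x^p-Z_{x'}^p$. Hence $|U-U^\circ|=O(L^{-5})$, uniformly over separated pairs.

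The summands of $U^\circ$ are independent and lie in $[0,1]$. By Hoeffding's inequality, $|U^\circ-\mathbb EU^\circ|\le2L^{-4}$ for all separated pairs, except with probability $2e^{4L^2-8L^2}$.

Define nonrandom *ideal scores* by using $\mathbb EU^\circ$ in place of $U$. With probability $1-o(1)$, all scores are within $O(L^{-4})$ of their ideal values, so all selection probabilities are within a factor $1+O(1/L)$ of theirs. At a cost of $o(1)$ in total variation for the joint law of schedule and data, we may therefore draw the schedule from the ideal scores, independently of the data.

*Step 2: the schedule is accurate outside a few families.* Still suppose $k<J$. A centered normal variable $X$ satisfies

$$\mathbb E\,e^{-X^2/(2Ar)}=\big(1+\operatorname{var}X/(Ar)\big)^{-1/2}.$$

If $(p^*,p)$ is separated, each difference in $U^\circ(p^*,p)$ has variance at most $8r_x^{p^*}$ by (7). Thus $\mathbb EU^\circ(p^*,p)>0.9$. If $(p,p^*)$ is separated, each difference in $U^\circ(p,p^*)$ has variance at least $A^2r_x^p/2-\sqrt\rho\ge A^2r_x^p/4$. Thus $\mathbb EU^\circ(p,p^*)<0.1$.

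The ideal score of $p^*$ is therefore at most $0.1$. A schedule separated from $p^*$ in either order has ideal score at least $0.9$. The probability of drawing any such schedule is at most $e^{2L^2-0.8L^3}=o(1)$.

It now suffices to analyze a fixed schedule that is separated from $p^*$ in neither order. By the definition of separation and (7), all clades outside at most $4M$ *exceptional* families satisfy

$$r_x\le A^2r_x^{p^*},\qquad\operatorname{var}Z_x\le4A^2r_x.\tag{8}$$

When $k=J$, these inequalities hold with no exceptions.

*Step 3: the weights.* When $k<J$, the Cauchy–Schwarz inequality bounds the mass that a probability vector $\theta$ gives to exceptional families by

$$\big(4Mq_{a_{k_1}}(\theta)\big)^{1/2}\le\frac CL\Big(\sum_{j<k}2^jq_{a_j}(\theta)\Big)^{1/2}.\tag{9}$$

Let $Q\le\hat Q$ be the criterion with $a_j$ in place of $\lfloor a_j\rfloor_G$. Let $\theta^*$ list the clade masses of the nonnegative BLUE weights on $S$. By (6) and $v_S\le1$,

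$$\sum_{j<k}2^jq_{a_j}(\theta^*)+\sum_xr_x^{p^*}(\theta_x^*)^2\le2 .$$

Remove the exceptional mass from $\theta^*$ and renormalize. By (8) and (9), this shows that $\min Q\le b:=8A^2$ for large $n$.

At the minimizer $\theta$ of $Q$, half the partial derivative in any coordinate of the support equals $Q(\theta)$, and it is at least $r_x\theta_x$. Hence $\theta\le b\nu$. The vector $\theta'$ from Lemma 9 has $\sum_xr_x(\theta_x')^2\le b+1$, so

$$Q(\hat\theta)\le\hat Q(\hat\theta)\le\hat Q(\theta')\le6b+(6+b^2)+(b+1)=:C_1.\tag{10}$$

*Step 4: the error.* If $k=J$, the estimator is unbiased with variance at most $2C_1$, by (6) and (10). Chebyshev's inequality gives (iii).

Suppose $k<J$. Given the increments before level $a_k$, the $Z_x$ are independent, so the conditional variance of $\Psi(z)$ is at most $\sum_xr_x\hat\theta_x^2\le C_1$. The partial derivative of its conditional mean with respect to $\xi_{l,g}$ lies in $[0,\hat\theta(g)]$.

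The Gaussian Poincaré inequality states that $\operatorname{var}\varphi(X)\le\sum_i\operatorname{var}(X_i)\,\mathbb E(\partial_i\varphi)^2$ for smooth $\varphi$ and independent normal $X_i$ [Boucheron, Lugosi and Massart (2013), Theorem 3.20]. Together with the integral in (5), it bounds the variance of the conditional mean by

$$\sum_{l<a_k}t_lq_l(\hat\theta)\le2\sum_{j<k}2^jq_{a_j}(\hat\theta)\le2C_1 .$$

Thus $\operatorname{var}\Psi(z)\le3C_1$ for all $z$.

The expectation of each summand of $\Psi$ is decreasing in $z$ and vanishes at $z=\mu$. For a nonexceptional clade and $|z-\mu|\le\sqrt\rho$, its slope is at most $-c\hat\theta_x$, by (8) and $r_x\ge\rho$. These clades carry at least half of $\hat\theta$, by (9) and (10). Hence for $0<\Delta\le\sqrt\rho$,

$$\mathbb E\Psi(\mu-\Delta)\ge c\Delta/2,\qquad\mathbb E\Psi(\mu+\Delta)\le-c\Delta/2 .$$

Chebyshev's inequality gives $\mathbb P(|\hat\mu_S(\eta)-\mu|>\Delta)\le C/\Delta^2$. Choose a constant $\Delta=C_0$ that makes this at most $0.05$. For large $n$ we have $C_0\le\sqrt\rho$, and the errors from Steps 1 and 2 total less than $0.05$. □

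## 6. Applications and discussion

In model (1), a precision equivalent to $n_e/(C\log n)$ independent observations is always available without knowledge of the variance components. Theorem 1 shows that no better order can be guaranteed for all trees. Particular trees may lose much less. On the symmetric trees of Ané (2008), with one variance per tier of nodes, the sample mean is the BLUE whatever these variances are.

*Selection strength.* Theorem 5 applies to the OU model on any ultrametric tree. The variance bounds obtained by Ané, Ho and Roch (2017) for known $\alpha$ therefore hold for unknown $\alpha$, as bounds on mean squared error and up to a factor $C\log n$. No condition is needed to make $\alpha$ estimable. By Corollary 2, this factor cannot be removed uniformly over trees and parameters.

*Lineage effects.* In the model of Ané (2008) for the actual change along a lineage, without covariates, the parameter is the difference between the root states of two independent subtrees. Its BLUE has variance $v_{\rm top}+v_{\rm bot}$. If both subtrees are ultrametric with known ranking, applying Theorem 5 to each gives mean squared error at most $2C(v_{\rm top}+v_{\rm bot})\log n$.

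*Ordering versus dating.* Theorem 5 and Proposition 4 separate two kinds of uncertainty about a tree. Losing all node ages while keeping their order costs at most a logarithmic factor. Losing the order of two nodes can cost a power of $n$. When two large clades disagree about the root, their order indicates which has had less time to drift from it, and the trait data may be unable to supply this information.

*Open questions.* The estimator of Section 4 settles the order of the price but is not meant for practical use. Its constant is very large and it searches over $\exp(O(\log^2n))$ schedules. Does a simple penalized likelihood or Bayes estimator attain the same order? The best constant in front of $\log n$ also remains to be found, as does the exact order of the price when only the topology is known.

## APPENDIX: A SMALL GRID OF LEVELS

**PROOF OF LEMMA 9.** Put $\delta=1/\rho$. The main step is to construct a vector $\kappa\ge0$, depending only on the tree and $\nu$, with total mass at most $\Lambda=(2\rho+1)(2\rho)^{k+1}$ and the following property. Every probability vector $\theta\le b\nu$ can be replaced by a probability vector $\theta'$ such that

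$$\theta'\le b\kappa,\qquad\theta'\le(b+1)\nu,\qquad q_l(\theta')\le6q_l(\theta)+6\delta\ \text{ for all }l.\tag{11}$$

If $\nu$ has total mass less than 1, take $\kappa=\nu$ and $\theta'=\theta$. Assume otherwise.

*Construction of $\kappa$.* Define *cells* recursively. Each cell is a group $y$ at a specified level $l_y$, with $\nu(y)\ge1$. The cell of generation 0 is the whole set of tips at level 1. For a cell $y$ and $l\ge l_y$, put

$$\phi_y(l)=\sum_{z\in\Pi_l,\ z\subset y}\min(\nu(z),\delta).$$

This quantity starts at $\delta$, increases by at most $\delta$ per level, and ends at $\nu(y)$. Let $m_y$ be the first level at which it is at least 1, so that $\phi_y(m_y)\le2$. Call the groups of level $m_y$ inside $y$ its *parts*.

Let $\sigma_y$ be the probability vector that gives part $z$ the mass $\min(\nu(z),\delta)/\phi_y(m_y)$, distributed within $z$ in proportion to $\nu$. Then $\sigma_y\le\nu$, and $\sigma_y(z)\le\delta$ for every part.

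If $y$ has generation less than $k$, its parts with $\nu(z)\ge1$ become its *children*, which are cells of the next generation at level $m_y$. There are at most $2\rho$ children, and the remaining parts have total $\nu$-mass at most $2\rho$. Let $W$ be the union of these remaining parts over all cells of generation less than $k$. There are at most $(2\rho)^{k+1}$ cells, so

$$\kappa=\nu\mathbf 1_W+\sum_y\sigma_y$$

has mass at most $\Lambda$.

*Construction of $\theta'$.* Visit cells recursively, starting from generation 0.

- At a cell $y$ of generation less than $k$, remove all the $\theta$-mass from its child of largest $\theta$-mass. Call this amount $\alpha_y$ and visit the other children. If there are no children, set $\alpha_y=0$.
- At a cell of generation $k$, remove all its mass $\alpha_y=\theta(y)$.

A visited child carries at most half the $\theta$-mass of its parent, so visited cells of generation $k$ have $\alpha_y\le\delta$. The sets from which mass is removed are disjoint, so $\sum_y\alpha_y\le1$. What remains is a vector $\theta_0\le\theta$ supported on $W$. Put

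$$\theta'=\theta_0+\sum_{y\text{ visited}}\alpha_y\sigma_y .$$

The first two inequalities in (11) follow at once. For the third, fix $l$ and split $\theta'$ into three vectors.

1. Take $\theta_0$ and the terms with $l\le l_y$. Their mass has moved only within groups of level $l$. This vector has $q_l$ at most $q_l(\theta)$.

2. Take the terms with $l>l_y$ for which either $l\ge m_y$ or $y$ has generation $k$. A group of level $l$ receives at most $\delta\sum_y\alpha_y\le\delta$ from terms of the first kind. It meets at most one cell of the second kind, and receives at most $\delta$ from it. This vector has $q_l$ at most $2\delta$.

3. Take the remaining terms, for which $l_y<l<m_y$. Their cells are pairwise disjoint, since descendants of $y$ have level at least $m_y$. Each is a union of groups of level $l$, and one of these groups contains the child from which $\alpha_y$ was removed. This vector has $q_l$ at most $\sum\alpha_y^2\le q_l(\theta)$, the sum being over these cells.

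Since $\sqrt{q_l}$ is a seminorm, $q_l(\theta')\le3(2q_l(\theta)+2\delta)$. This proves (11).

*The grid.* The integer part of $\rho q_l(\kappa)$ is nonincreasing in $l$ and takes at most $\rho\Lambda^2+1\le\exp\{C(k+1)^2\}$ values. Let $G$ consist of the first level at which each value occurs.

For any vector $w$, the difference $q_{\lfloor l\rfloor_G}(w)-q_l(w)$ is the sum of $w_xw_{x'}$ over ordered pairs of tips that share a group at level $\lfloor l\rfloor_G$ but not at level $l$. Since $0\le\theta'\le b\kappa$,

$$q_{\lfloor l\rfloor_G}(\theta')-q_l(\theta')\le b^2\big(q_{\lfloor l\rfloor_G}(\kappa)-q_l(\kappa)\big)\le b^2\delta .$$

Together with (11), this proves the lemma. □
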